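\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathrsfs,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\grad}{\nabla}
\newcommand{\hess}{\nabla^2}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\utime}{\mathscr{T}}
\newcommand{\Xs}{\mathcal{X}_{\text{stuck}}}

\newtheorem{theorem}{Theorem}
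\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand\theassumption{A\arabic{assumption}}

\title{\textbf{What Perturbed Gradient Descent Gets for Free:\\ A Sub-Gaussian Law for Negative Curvature}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much negative curvature perturbed gradient descent removes in a number of iterations that does not depend on the dimension at all. For an $\ell$-smooth function with initial gap $\Delta_f$, we show that $7\ell\Delta_f/\epsilon^2$ gradient steps suffice to reach an $\epsilon$-stationary point whose Hessian spectrum has a sub-Gaussian left tail. Simultaneously for all $k$, the $k$-th smallest eigenvalue is at least $-O(\sigma\sqrt{\log(ed/k)})$. Here $\sigma=\sqrt{\rho\epsilon}$ if the Hessian is $\rho$-Lipschitz. Any other modulus of continuity gives the same law with a different scale $\sigma$.

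For every H\"older exponent $\nu\in(0,1]$ of the Hessian, and over a wide range of $d$ and $\epsilon$, we show that the Gaussian tail cannot be improved by any adaptive choice of perturbation times, radii and step sizes up to $2/\ell$. In this range, the exact overhead of reaching a second-order stationary point by isotropic perturbations is therefore $\log^{1+1/\nu}d$. The upper bound tracks a Rayleigh quotient along two coupled trajectories. The lower bound uses a small oscillation of the Hessian to transport perturbations out of the unstable directions.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be $\ell$-smooth, with infimum $f^\star$, and let $\Delta_f\ge f(\x_0)-f^\star$. The iteration
\[
\x_{t+1}=\x_t-\eta\grad f(\x_t)
\]
produces a point with gradient norm at most $\epsilon$ after $O(\ell\Delta_f/\epsilon^2)$ steps, whatever the dimension. It gives no control over the Hessian at that point. Jin, Ge, Netrapalli, Kakade and Jordan~\cite{jin2017} obtained such control by occasionally adding a random vector drawn from a small ball. When the Hessian is $\rho$-Lipschitz, their algorithm also ensures that no eigenvalue lies below $-\sqrt{\rho\epsilon}$. The iteration count grows by the fourth power of a logarithm involving $d$, and they expect that some logarithm is unavoidable.

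The logarithm pays for finding one bad direction among $d$. In high dimension, however, the smallest eigenvalue is a crude summary of a Hessian. Studies of non-convex landscapes often work instead with the fraction of negative eigenvalues~\cite{dauphin2014} or with the whole spectral density~\cite{ghorbani2019}, and there is no evident reason for these to cost a logarithm. So we fix the budget and ask about the spectrum: \textbf{What does perturbed gradient descent guarantee about the Hessian if it may take only as many steps as plain gradient descent?}

Our answer is that the negative eigenvalues have a Gaussian tail. With probability $1-\delta$, the output $\x$ satisfies $\norm{\grad f(\x)}\le\epsilon$ and
\begin{equation}\label{eq:tail}
\frac1d\,\#\{i:\lambda_i(\hess f(\x))<-\gamma\}\le\frac e\delta\exp\Big(-\frac{\gamma^2}{(36\sigma)^2}\Big)\qquad\text{for all }\gamma\ge0,
\end{equation}
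where $\sigma=\sqrt{\rho\epsilon}$. Lipschitz continuity only sets the scale. All we need is that the Hessian varies by at most $\sigma$ over distances $\epsilon/\sigma$.

\subsection{Our Contributions}
\begin{itemize}
\item Perturbed gradient descent with step size $1/\ell$ achieves \eqref{eq:tail} within $7\ell\Delta_f/\epsilon^2$ gradient steps (Theorem~\ref{thm:main}). The count contains no logarithm of $d$, $1/\epsilon$ or $1/\delta$.
\item If the Hessian is $\nu$-H\"older, raising the $k$-th eigenvalue to $-\sigma$ multiplies the count by $O(\log^{1+1/\nu}(ed/k))$ (Corollary~\ref{cor:holder}). The case $k=\nu=1$ lowers the power of the logarithm in~\cite{jin2017} from four to two.
\item Both statements are sharp for every $\nu\in(0,1]$, when $1/\epsilon$ lies between any fixed power of $d/k$ and $\exp((d/k)^{1/5})$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). A single function is hard for all perturbation rules, including rules that know the function and use arbitrarily large radii.
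\item The hard function has a geometry that may be of separate interest. Along a gradient trajectory, its Hessian stays within $O(1)$ of one fixed matrix with an eigenvalue near $-n/4$. Yet transverse displacements are never amplified by more than $e^{O(n^2)}$, and they eventually decay (Section~\ref{sec:example}).
\end{itemize}

\subsection{Related Work}

The complexity guarantees that we know of for this problem concern the smallest eigenvalue. Table~\ref{tab:main} lists the closest ones, which we group by technique.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\toprule
\textbf{Algorithm}&\textbf{Hessian}&\textbf{Iterations}&\textbf{Curvature guarantee}\\
\midrule
Perturbed GD~\cite{jin2017}&Lipschitz&$O(\log^4(d)/\epsilon^2)$&$\lambda_1\ge-\sigma$\\
\textbf{This work}&Assumption~\ref{as:osc}&$O(1/\epsilon^2)$&$\lambda_k\ge-O(\sigma\sqrt{\log(ed/k)})$, all $k$\\
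\textbf{This work}&$\nu$-H\"older&$\Theta(\log^{1+1/\nu}(d)/\epsilon^2)$&$\lambda_1\ge-\sigma$\\
\midrule
Perturbed AGD~\cite{jin2018}&Lipschitz&$O(\log^6(d)/\epsilon^{7/4})$&$\lambda_1\ge-\sigma$\\
Curvature search~\cite{neon2,neon,zhangli}&Lipschitz&$O(\log(d)/\epsilon^{7/4})$&$\lambda_1\ge-\sigma$\\
\bottomrule
\end{tabular}
\caption{Gradient-based guarantees at constant failure probability. Logarithms of $1/\epsilon$ are suppressed in the rows for earlier work. The $\Theta$ refers to the methods of Definition~\ref{def:class}, in the range \eqref{eq:range}.}
\label{tab:main}
\end{table}

\medskip\noindent\textbf{Perturbation-based:} Ge et al.~\cite{ge2015} proved a bound polynomial in $d$, and~\cite{jin2017} made it polylogarithmic. Later versions add noise at every step~\cite{jin2021} or use momentum~\cite{jin2018}. From~\cite{jin2017} we take the stuck region and the plan of bounding its width by coupling two trajectories. From~\cite{jin2018} we take the observation that a trajectory with little decrease in $f$ must be short.

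\medskip\noindent\textbf{Curvature-search-based:} Other methods extract a direction of negative curvature from gradient differences and then step along it~\cite{neon2,neon,zhangli}, or randomize a trust-region solver~\cite{dragomir}. They pay essentially one factor of $\log d$. Our lower bound shows that isotropic perturbations of gradient descent cannot match this dependence.

\medskip\noindent\textbf{Lower bounds:} Du et al.~\cite{du2017} showed that gradient descent without perturbations can need exponential time. Simchowitz et al.~\cite{simchowitz} proved that $\Omega(\log d)$ matrix-vector products are needed to approximate a top eigenvector. Our bound concerns a narrower class of algorithms than theirs, but it has a higher power of the logarithm, and this power multiplies the full $\epsilon^{-2}$ rate.

\medskip\noindent\textbf{Parabolic equations:} Two of our tools come from this subject. Lemma~\ref{lem:rayleigh} is a discrete form of the logarithmic convexity argument of Agmon and Nirenberg~\cite{agmon}. Producing decay by exchanging neighboring modes appears in the counterexamples of Eden, Zelik and Kalantarov~\cite{eden}. We need the exchanges to be generated by symmetric matrices, so that they arise from a Hessian, and to survive adaptive noise.

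\section{Preliminaries}

\subsection{Notation}
Vectors and matrices are written in bold, and $\norm\cdot$ is the Euclidean or spectral norm. Eigenvalues are listed in \emph{increasing} order, $\lambda_1\le\dots\le\lambda_d$. The ball with center $\x$ and radius $r$ is $\ball_\x(r)$. All objectives are twice continuously differentiable and bounded below, and $\ell$-smooth means $\norm{\hess f}\le\ell$. The letter $K$ denotes an absolute constant whose value may change between occurrences.

\subsection{Perturbed Gradient Methods}

\begin{definition}\label{def:holder}
For $\nu\in(0,1]$, the function $f$ is \textbf{$(\rho,\nu)$-Hessian H\"older} if $\norm{\hess f(\x)-\hess f(\y)}\le\rho\norm{\x-\y}^\nu$ for all $\x,\y$. Its \textbf{curvature scale} at accuracy $\epsilon$ is
\[
\sigma(\epsilon)=(\rho\epsilon^\nu)^{1/(1+\nu)}.
\]
A point with $\norm{\grad f}\le\epsilon$ and $\lambda_1(\hess f)\ge-\sigma(\epsilon)$ is an \textbf{$\epsilon$-second-order stationary point}.
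\end{definition}

For $\nu=1$ we have $\sigma(\epsilon)=\sqrt{\rho\epsilon}$, the convention of~\cite{nesterovpolyak,jin2017}. Our lower bound covers the following class of algorithms.

\begin{definition}\label{def:class}
An \textbf{isotropically perturbed gradient method} is an iteration
\[
\x_{t+1}=\x_t-\eta_t\grad f(\x_t)+r_t\theta_t,\qquad 0\le\eta_t\le2/\ell,\quad r_t\ge0,
\]
where the $\theta_t$ are independent and uniform on the unit sphere. The pair $(\eta_t,r_t)$ is any measurable function of $\theta_0,\dots,\theta_{t-1}$ and an independent random seed. This function may depend on $f$. An iteration with $\eta_t>0$ is a \textbf{gradient step}.
\end{definition}

Random radii give Gaussian noise and noise that is uniform in a ball. A perturbation followed by a gradient step is an iteration with $\eta_t=0$ followed by one with $r_t=0$. The class therefore contains the meta-algorithm of~\cite{jin2017} with any perturbation condition and step size at most $2/\ell$, the perturbed gradient descent of~\cite{jin2021}, and Algorithm~\ref{alg} below.

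\section{Main Result}

Algorithm~\ref{alg} perturbs only at points with small gradient, which we call \emph{anchors}. It then runs an \emph{episode} of gradient descent. It differs from the algorithm of~\cite{jin2017} in three respects. The radius does not shrink with $d$ or $\ell$. The decrease demanded of an episode grows linearly with its length, so one episode tests all levels of curvature. Finally, a failed episode does not stop the run: its anchor is recorded, and the output is a random recorded anchor.

\begin{algorithm}[t]
\caption{Perturbed Gradient Descent with a Sloped Threshold $(\x_0,\ell,\sigma,\epsilon,\delta,\Delta_f)$}\label{alg}
\begin{algorithmic}
\STATE $\eta\leftarrow\frac1\ell$, \ $r\leftarrow\frac{\epsilon}{8\sigma}$, \ $N\leftarrow\frac{\sigma\Delta_f}{\epsilon^2}$, \ $m\leftarrow\min\{N,\sqrt{\log(ed/\delta)}\}$, \ $T\leftarrow\lceil\frac{m\ell}{\sigma}\rceil$, \ $J\leftarrow\lceil\frac Nm\rceil$, \ $\x\leftarrow\x_0$
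\WHILE{fewer than $J$ anchors have been recorded}
\WHILE{$\norm{\grad f(\x)}>\epsilon$}
\STATE $\x\leftarrow\x-\eta\grad f(\x)$
\ENDWHILE
\STATE $\tx\leftarrow\x$, \quad $\x\leftarrow\tx+\xi$ with $\xi$ uniform in $\ball_0(r)$
\FOR{$t=1,\dots,T$}
\STATE $\x\leftarrow\x-\eta\grad f(\x)$
\IF{$f(\x)\le f(\tx)-\epsilon^2/\sigma-t\eta\epsilon^2$}
\STATE declare an escape and leave the for-loop
\ENDIF
\ENDFOR
\IF{this episode had no escape}
\STATE record $\tx$
\ENDIF
\ENDWHILE
\STATE \textbf{return} one of the $J$ recorded anchors, chosen uniformly
\end{algorithmic}
\end{algorithm}

We need regularity of the Hessian at a single length scale.

\begin{assumption}\label{as:osc}
The function $f$ is $\ell$-smooth, and $\norm{\hess f(\x)-\hess f(\y)}\le\sigma$ whenever $\norm{\x-\y}\le\epsilon/\sigma$.
\end{assumption}

An $\ell$-smooth, $(\rho,\nu)$-Hessian H\"older function satisfies \ref{as:osc} with $\sigma=\sigma(\epsilon)$. For $1\le k\le d$, put
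\[
\mu_k=\sqrt{\log\frac{ed}{k}+\frac1k\log\frac1\delta}.
\]

\begin{theorem}\label{thm:main}
Let $f$ satisfy \ref{as:osc} with $\sigma\le\ell$. Let $\delta\in(0,1)$ and $\Delta_f\ge\max\{f(\x_0)-f^\star,\epsilon^2/\sigma\}$. Algorithm~\ref{alg} always stops within $7\ell\Delta_f/\epsilon^2$ gradient steps, and its output $\x$ has $\norm{\grad f(\x)}\le\epsilon$. With probability at least $1-\delta$,
\[
\lambda_k(\hess f(\x))\ge-36\,\sigma\mu_k\qquad\text{for all }k=1,\dots,d.
\]
\end{theorem}

This implies \eqref{eq:tail}. Indeed, if exactly $k\ge1$ eigenvalues lie below $-\gamma$, then $\gamma^2/(36\sigma)^2<\mu_k^2\le\log(ed/(k\delta))$.

The two side conditions exclude only cases where plain gradient descent suffices. If $\sigma>\ell$, then $\lambda_1\ge-\sigma$ everywhere. If $f(\x)-f^\star\le\epsilon^2/\sigma$, then $\lambda_1(\hess f(\x))\ge-3\sigma$, by \eqref{eq:gapcurv} below.

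\subsection{Functions with H\"older Hessian}

Running the algorithm at a finer accuracy raises any chosen eigenvalue to $-\sigma(\epsilon)$.

\begin{corollary}\label{cor:holder}
In the setting of Theorem~\ref{thm:main}, let $f$ be $(\rho,\nu)$-Hessian H\"older and $\sigma=\sigma(\epsilon)$. Fix $k$, and run Algorithm~\ref{alg} with $\epsilon'=\epsilon(36\mu_k)^{-1-1/\nu}$ and $\sigma(\epsilon')$ in place of $\epsilon$ and $\sigma$. With probability at least $1-\delta$, the output has $\norm{\grad f}\le\epsilon$ and $\lambda_k(\hess f)\ge-\sigma(\epsilon)$. The number of gradient steps is at most
\[
\frac{7\ell\Delta_f}{\epsilon^2}\Big(36^2\Big(\log\frac{ed}k+\frac1k\log\frac1\delta\Big)\Big)^{1+1/\nu}.
\]
\end{corollary}
\begin{proof}
We have $\sigma(\epsilon')=\sigma/(36\mu_k)\le\ell$ and $\epsilon'^2/\sigma(\epsilon')\le\epsilon^2/\sigma$, so Theorem~\ref{thm:main} applies.
\end{proof}

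\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $\nu\in(0,1]$ there are $c,C>0$ with the following property. Let $\ell,\rho,\epsilon,\Delta_f>0$ and integers $d\ge k\ge1$ be given. Put $\sigma=\sigma(\epsilon)$, $D=d/k$ and $L=\log\min\{D,\ell/\sigma\}$, and suppose that
\[
L\ge C,\qquad C\le\sigma\Delta_f/\epsilon^2\le\exp(D^{1/4}).
\]
Then there is an $\ell$-smooth, $(\rho,\nu)$-Hessian H\"older function $f:\R^d\to\R$ with $f(0)-f^\star\le\Delta_f$ on which every isotropically perturbed gradient method started at $0$ behaves as follows. With probability at least $1-\exp(-D^{1/4})$, every iterate reached within
\[
c\,\frac{\ell\Delta_f}{\epsilon^2}\,L^{1+1/\nu}
\]
gradient steps has $\norm{\grad f}>\epsilon$ or $\lambda_k(\hess f)<-\sigma$.
\end{theorem}

To compare this with the upper bounds, fix $\nu,\ell,\rho,\Delta_f$ and any $a>0$. Let $D$ be large and
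\begin{equation}\label{eq:range}
D^{a}\le1/\epsilon\le\exp(D^{1/5}).
\end{equation}
Then the hypotheses hold and $L=\Theta(\log D)$. So, for constant $\delta$, Corollary~\ref{cor:holder} is optimal up to a constant factor among the methods of Definition~\ref{def:class}. The shape of the tail is optimal as well.

\begin{corollary}\label{cor:sharp}
Fix $\nu,\ell,\rho,\Delta_f,a$ and $A>0$. There is $c'>0$ such that the following holds for all large $D$ and all $\epsilon$ in the range \eqref{eq:range}. For some function in the class of Theorem~\ref{thm:lower} and every isotropically perturbed gradient method started at $0$, with probability at least $1-\exp(-D^{1/4})$, every iterate with $\norm{\grad f}\le\epsilon$ reached within $A\ell\Delta_f/\epsilon^2$ gradient steps has
\[
\lambda_k(\hess f)<-c'\sigma(\epsilon)\sqrt{\log(d/k)}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} at accuracy $\epsilon_1=\epsilon(c'\sqrt{\log D})^{1+1/\nu}$, for which $\sigma(\epsilon_1)=c'\sigma(\epsilon)\sqrt{\log D}$. For large $D$ the hypotheses hold, $\epsilon_1\ge\epsilon$, and $L\ge a'\log D$ with $a'>0$ depending only on $a$ and $\nu$. The theorem covers at least $c(a'/c'^2)^{1+1/\nu}\ell\Delta_f/\epsilon^2$ gradient steps. Choose $c'$ small enough.
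\end{proof}

\section{Example --- A Conveyor of Eigendirections}\label{sec:example}

We now describe the function behind Theorem~\ref{thm:lower}. Let $n$ be a sufficiently large integer. Divide $\R^{nk}$ into $n$ \emph{levels} of dimension $k$, and set
\[
\bH_0=\operatorname{diag}(h_1,\dots,h_n)\otimes\I_k,\qquad h_i=i-n/4.
\]
The flow $\y'=-\bH_0\y$ is strongly unstable on the low levels. A bounded symmetric correction is enough to make it stable.

\begin{lemma}[Conveyor]\label{lem:conveyor}
There is a smooth family of symmetric matrices $\bP(s)$, $s\in\R$, bounded by $K$ together with its first three derivatives, with the following property. If $\bH(s)=\bH_0+\bP(s)$, the flow $\Psi(s',s)$ of $\y'=-\bH(s)\y$ from $s$ to $s'\ge s$ satisfies
\[
\norm{\Psi(s',s)}\le\exp\big(4n^2-n(s'-s)/4\big).
\]
\end{lemma}

The correction repeatedly exchanges adjacent levels, whose eigenvalues differ by only one. Each direction is thereby carried through the entire spectrum, and the average eigenvalue is positive.

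We turn $s$ into a coordinate along which gradient descent advances at unit speed. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\Lambda=n^{1/\nu}$ and $s_{\max}>0$. For $(s,\y,\z)\in\R\times\R^{nk}\times\R^{d-nk-1}$, define
\begin{align}
F(s,\y,\z)&=-\int_0^s\psi(u-s_{\max})\,du+\tfrac12\ip{\y}{\bH_0\y}+\tfrac12\psi(\norm\y)\ip{\y}{\bP(s)\y}+n\Lambda^2\,U\Big(\frac\y\Lambda,\frac\z\Lambda\Big),\label{eq:F}\\
U(\y,\z)&=\big(1-\psi(\norm\y)\psi(\norm\z)\big)\norm\y^2+\sqrt{1+\norm\z^2}.\nonumber
\end{align}
The block $\z$ holds nearly all of the coordinates, and its purpose is to defeat large perturbations. Noise strong enough to displace $\y$ displaces $\z$ much further. While $\z$ is large, the gradient is large and $\y$ is contracted.

\begin{lemma}\label{lem:F}
There is an absolute constant $K_0\ge1$ such that, for all large $n$:
\begin{enumerate}
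\item $F$ is $K_0n$-smooth and $(K_0,\nu)$-Hessian H\"older, and $F(0)-\inf F\le s_{\max}+K_0n\Lambda^2$. Everywhere, $|\partial_sF|\le K_0$ and $\norm{\grad_\z F}\le K_0n\Lambda$.
\item If $\norm\y\le1$, then $\hess_{\y\y}F=\bH(s)+g(\z)\I$, with $\norm{\bH(s)}\le n$ and $0\le g(\z)\le2n$. If also $s\le s_{\max}$, then $|\partial_sF+1|\le K_0\norm\y^2$.
\item If $\norm\z\ge2\Lambda$, then $n\I\preceq\hess_{\y\y}F\preceq3n\I$.
\item If $\norm\y\le1$ or $\norm\z\ge2\Lambda$, then $\norm{\grad F}\ge n\Lambda/2$ or $\lambda_k(\hess F)\le-n/5$.
\end{enumerate}
\end{lemma}

By part 4, a method can succeed only at a point with $\norm\y>1$ and $\norm\z<2\Lambda$. Appendix~\ref{app:lower} shows that it is very unlikely to reach such a point in time. Appendix~\ref{app:geometry} proves the two lemmas.

\section{Proof Sketch for Theorem~\ref{thm:main}}

This section explains the two steps of the proof, which is given in full in Appendix~\ref{app:main}. We choose units with $\epsilon=\sigma=1$, and call $\eta t$ the time.

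\subsection{Paying for the Perturbations}

A perturbation of constant radius can raise $f$ by an amount of order $\ell$. Gradient descent removes this excess within constant time, so a failed episode has a net cost of at most $1/4$ in function value. A successful episode pays for its own duration, because the threshold is sloped. These two facts bound the number of iterations on every run.

\subsection{Main Lemma: The Stuck Region Has Gaussian Width}

Suppose the anchor has $k$ eigenvalues below $-36\mu$. Take two starting points whose difference lies in the corresponding eigenspace, and suppose that neither escapes by time $\mu$. After a short initial phase, both trajectories have length $O(\mu)$.

The analysis of~\cite{jin2017} keeps the difference of the trajectories aligned with a fixed eigenvector. Section~\ref{sec:example} shows that such alignment can be lost within constant time. We follow only the Rayleigh quotient of the difference, which deteriorates by $O(1)$ per unit of time or of path length. The difference therefore grows at a rate of order $\mu$ throughout a time $\mu$, and the two starting points must lie within $e^{-\Omega(\mu^2)}$ of each other.

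A random perturbation has length about $\sqrt{k/d}$ in $k$ given directions. It is thus likely to miss the stuck region once $\mu^2\gtrsim\log(ed/k)$, which is the Gaussian tail.

\section{Conclusion}

Within the iteration budget of plain gradient descent, isotropic perturbations make the negative Hessian spectrum sub-Gaussian, and in general they can do no better. The logarithmic overhead of second-order stationarity is the cost of controlling the extreme value of this distribution.

Two restrictions in the lower bound suggest further questions. First, the exchanges of levels must be accurate, which is why $\ell/\sigma$ enters $L$. Our bounds do not match when $d/k$ is superpolynomial in $1/\epsilon$. Second, the step sizes are at most $2/\ell$. Longer steps improve the first-order rate~\cite{hejiang}, as does momentum, and we do not know which spectral tail comes for free with those methods.

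\appendix

\section{Detailed Proof of Main Theorem}\label{app:main}

Replace $f$ by $\x\mapsto(\sigma/\epsilon^2)f(\epsilon\x/\sigma)$. In the new units, $\epsilon=\sigma=1$, $r=1/8$ and $\Delta_f=N\ge1$. The step size $\eta$ is at most $1$, the function is $(1/\eta)$-smooth, and $T=\lceil m/\eta\rceil$. Subdividing a segment in \ref{as:osc} gives
\begin{equation}\label{eq:osc}
\norm{\hess f(\x)-\hess f(\y)}\le\lceil\norm{\x-\y}\rceil.
\end{equation}
By smoothness, every gradient step obeys the standard descent inequality
\begin{equation}\label{eq:descent}
\norm{\x_{t+1}-\x_t}^2=\eta^2\norm{\grad f(\x_t)}^2\le2\eta\big(f(\x_t)-f(\x_{t+1})\big).
\end{equation}
A unit step along the lowest eigenvector, signed so that the linear term is not positive, changes $f$ by at most $(\lambda_1+1)/2$. Hence
\begin{equation}\label{eq:gapcurv}
-\lambda_1(\hess f(\x))\le1+2(f(\x)-f^\star).
\end{equation}

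\subsection{General Framework}

Fix a point $\tx$ with $\norm{\grad f(\tx)}\le1$. For $\bu_0\in\ball_{\tx}(r)$, let $\bu_t$ be the gradient descent sequence from $\bu_0$. Put $t_0=\lfloor r/\eta\rfloor$. For $\mu\ge1$, put $T_\mu=\lceil\mu/\eta\rceil$, so that $\mu\le\eta T_\mu\le2\mu$, and define
\[
\Xs(\mu)=\{\bu_0\in\ball_{\tx}(r):\ f(\bu_t)>f(\tx)-1-\eta t\ \text{ for }1\le t\le T_\mu\}.
\]
The theorem follows from two lemmas.

\begin{lemma}[Relaxation]\label{lem:relax}
For every $\bu_0\in\ball_{\tx}(r)$ and $t\ge t_0$, we have $f(\bu_t)\le f(\tx)+1/4$. If $\bu_0\in\Xs(\mu)$, then also $\norm{\bu_t-\tx}\le1$ for $t\le t_0$.
\end{lemma}

\begin{lemma}[Volume]\label{lem:volume}
If $\mu^2\ge\log(ed/k)$ and $\lambda_k(\hess f(\tx))\le-36\mu$, then $\Xs(\mu)$ occupies at most a fraction $e^{-6k\mu^2}$ of $\ball_{\tx}(r)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $1\le m\le N$, we have $J\le2N/m\le2N$ and $t_0\le T\le2m/\eta$. The episodes without an escape use at most $JT\le4N/\eta$ steps. By Lemma~\ref{lem:relax}, together they raise $f$ by at most $J/4\le N/2$. The escapes and the steps outside episodes can therefore lower $f$ by at most $3N/2$ in total.

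A step outside an episode lowers $f$ by at least $\eta/2$, by \eqref{eq:descent}. An episode that escapes after $t$ steps lowers $f$ by at least $1+\eta t$. So these two kinds of steps number at most $3N/\eta$, and there are at most $3N/2$ escapes. Altogether there are at most $4N$ episodes and at most $7N/\eta$ gradient steps. In the original units the latter is $7\ell\Delta_f/\epsilon^2$.

Call an anchor \emph{bad} if $\lambda_k(\hess f(\tx))<-36\mu_k$ for some $k$. Condition on the run up to a bad anchor, and fix one such $k$. Every anchor has $f(\tx)-f^\star\le3N/2$, so \eqref{eq:gapcurv} gives $36\mu_k\le4N$. Since also $\mu_k\le\mu_1=\sqrt{\log(ed/\delta)}$, we get $\mu_k\le m$ and $T_{\mu_k}\le T$. The anchor can therefore be recorded only if $\tx+\xi\in\Xs(\mu_k)$.

By Lemma~\ref{lem:volume}, this event has conditional probability at most $e^{-6k\mu_k^2}\le e^{-6\mu_1^2}$, because $k\log(ed/k)$ increases on $[1,d]$. The expected number of bad recorded anchors is thus at most $4Ne^{-6\mu_1^2}$. The output is bad with probability at most
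\[
\frac{4N}{J}e^{-6\mu_1^2}\le4\mu_1e^{-6\mu_1^2}\le e^{-\mu_1^2}\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relax}}

We use the trapezoidal rule, as in~\cite{marumo}, because its error depends on the variation of the Hessian and not on its size. Let $R=\norm{\x-\tx}\le1$ and $\phi(\theta)=f(\tx+\theta(\x-\tx))$. Integration by parts gives
\[
\phi(1)-\phi(0)-\tfrac12\big(\phi'(0)+\phi'(1)\big)=\int_0^1(\tfrac12-\theta)\big(\phi''(\theta)-\phi''(0)\big)\,d\theta\le R^2/4.
\]
Since $|\phi'(0)|\le R$, it follows that $\ip{\grad f(\x)}{\x-\tx}\ge2(f(\x)-f(\tx))-\frac32R$.

Let $R_t=\norm{\bu_t-\tx}$. Expand $R_{t+1}^2$, and apply the last inequality, \eqref{eq:descent} and $f(\bu_t)\ge f(\bu_{t+1})$. Whenever $R_t\le1$, this gives
\begin{equation}\label{eq:radius}
R_{t+1}^2\le R_t^2-4\eta\big(f(\bu_{t+1})-f(\tx)\big)+3\eta R_t.
\end{equation}

Since $f(\bu_t)$ is nonincreasing, the first claim reduces to $f(\bu_{t_0})\le f(\tx)+2r$. If $t_0=0$, then $r<\eta$, and smoothness gives $f(\bu_0)-f(\tx)\le r+r^2/(2\eta)\le2r$. If $t_0\ge1$, then $\eta t_0\ge r/2$. Were $f(\bu_{t_0})>f(\tx)+2r$, induction in \eqref{eq:radius} would give $R_t^2\le r^2-5\eta rt$ for all $t\le t_0$. The right side is negative at $t=t_0$, a contradiction.

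For the second claim, $\bu_0\in\Xs(\mu)$ implies $f(\bu_t)-f(\tx)\ge-9/8$ for $1\le t\le t_0$. Induction in \eqref{eq:radius} gives $R_t^2\le r^2+7.5\,\eta t\le\frac1{64}+\frac{7.5}{8}<1$ for $t\le t_0$.\qed

\subsection{Bounding the Width of the Stuck Region}

An exact step of the power method never lowers the Rayleigh quotient of a positive semidefinite matrix. An inexact step lowers it only by the \emph{square} of the error.

\begin{lemma}\label{lem:rayleigh}
Let $\A\succeq0$, $\norm\bu=1$, $q=\ip\bu{\A\bu}$ and $\bv=\A\bu+\be$. Then $\ip\bv{\A\bv}\ge q(\norm\bv^2-\norm\be^2)$.
\end{lemma}
\begin{proof}
Expanding $\ip{\bv-q\bu}{\A(\bv-q\bu)}\ge0$ gives $\ip\bv{\A\bv}\ge q\,(2\ip\bv{\A\bu}-q^2)$. Now use $2\ip\bv{\A\bu}=\norm\bv^2+\norm{\A\bu}^2-\norm\be^2$ and $\norm{\A\bu}\ge q$.
\end{proof}

\begin{lemma}[Width]\label{lem:width}
Let $\bu_0,\bw_0\in\Xs(\mu)$ and $\bv_0=\bw_0-\bu_0$. If $\ip{\bv_0}{\hess f(\tx)\bv_0}\le-36\mu\norm{\bv_0}^2$, then $\norm{\bv_0}\le14\mu e^{-12\mu^2}$.
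\end{lemma}
\begin{proof}
Assume $\bv_0\ne0$. Smoothness then forces $36\mu\eta\le1$. The difference $\bv_t=\bw_t-\bu_t$ of the two gradient descent sequences satisfies
\[
\bv_{t+1}=(\I-\eta\bH_t)\bv_t,\qquad\bH_t=\int_0^1\hess f(\bu_t+\theta\bv_t)\,d\theta.
\]

\emph{Path length.} Let $p_t=\max\{\norm{\bu_{t+1}-\bu_t},\norm{\bw_{t+1}-\bw_t}\}$. By Lemma~\ref{lem:relax}, between steps $t_0$ and $T_\mu$ each sequence lowers $f$ by at most $\frac14+1+2\mu\le\frac{13}4\mu$. Summing \eqref{eq:descent} over both sequences gives $\sum p_t^2\le13\eta\mu$. By Cauchy--Schwarz,
\begin{equation}\label{eq:length}
\sum_{t=t_0}^{T_\mu-1}p_t\le\sqrt{13\eta\mu T_\mu}\le6\mu.
\end{equation}
With Lemma~\ref{lem:relax}, this yields $\norm{\bv_{T_\mu}}\le2(1+6\mu)\le14\mu$.

\emph{Reference matrices.} For $t\le t_0$, set $\G_t=\hess f(\tx)$. For later steps, keep a base index $i$, initially $t_0$. At each step $t>t_0$, first reset $i$ to $t$ if $p_i+\dots+p_{t-1}>1$, and then set $\G_t=\bH_i$.

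For $t\le t_0$, Lemma~\ref{lem:relax} and \eqref{eq:osc} give $\norm{\bH_t-\hess f(\tx)}\le1$. For $t\ge i$, \eqref{eq:osc} gives $\norm{\bH_t-\bH_i}\le\lceil p_i+\dots+p_{t-1}\rceil$. At a reset, this ceiling is at most twice the sum. Hence
\[
\norm{\bH_t-\G_t}\le1\quad(t\le T_\mu),\qquad\sum_{t<T_\mu}\norm{\G_{t+1}-\G_t}\le1+12\mu\le13\mu.
\]

\emph{Growth.} Let $\A_t=\I-\eta\G_t$, so that $0\preceq\A_t\preceq2\I$, and let $q_t=\ip{\bv_t}{\A_t\bv_t}/\norm{\bv_t}^2$. Then $q_0\ge1+36\mu\eta$ and $\norm{\bv_{t+1}-\A_t\bv_t}\le\eta\norm{\bv_t}$. If $q_t\ge1+\eta$, then
\[
\norm{\bv_{t+1}}\ge(q_t-\eta)\norm{\bv_t}\ge\norm{\bv_t},
\]
and Lemma~\ref{lem:rayleigh}, together with $q_t\le2$, gives
\[
q_{t+1}\ge q_t-2\eta^2-\eta\norm{\G_{t+1}-\G_t}.
\]
Since $2\eta^2T_\mu\le4\mu\eta$, induction shows that $q_t\ge1+(36-4-13)\mu\eta$ for all $t\le T_\mu$. Every step therefore multiplies $\norm{\bv_t}$ by at least $1+18\mu\eta$. As $18\mu\eta\le1/2$, this factor is at least $e^{12\mu\eta}$. We conclude that $14\mu\ge\norm{\bv_{T_\mu}}\ge e^{12\mu^2}\norm{\bv_0}$.
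\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $E$ be the span of the $k$ lowest eigenvectors of $\hess f(\tx)$. By Lemma~\ref{lem:width}, each translate of $E$ meets $\Xs(\mu)$ inside a $k$-dimensional ball of radius $w=14\mu e^{-12\mu^2}$. Let $\omega_j$ be the volume of the unit ball in $\R^j$. By Fubini's theorem, the fraction in question is at most $(\omega_k\omega_{d-k}/\omega_d)(w/r)^k$.

The unit ball of $\R^d$ contains the product of a $k$-dimensional ball of radius $\sqrt{k/d}$ and a $(d-k)$-dimensional ball of radius $\sqrt{1-k/d}$. Comparing volumes gives $\omega_k\omega_{d-k}/\omega_d\le(ed/k)^{k/2}\le e^{k\mu^2/2}$. Finally, $w/r=112\mu e^{-12\mu^2}\le e^{-7\mu^2}$ because $\mu\ge1$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Set
\[
n=\lfloor\sqrt{L/750}\rfloor,\qquad\alpha=e^{-150n^2}\ge\max\{D^{-1/5},\sigma/\ell\}.
\]
By taking $C$ large in terms of $\nu$, we may assume that $n$ and $D$ are as large as needed. Note that $n$ and $\Lambda$ are at most polylogarithmic in $D$.

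Fix a horizon $1\le\utime\le\exp(2D^{1/4})$, and take $s_{\max}=(K_0+1)\utime$ in \eqref{eq:F}. Consider an isotropically perturbed gradient method on $F$, started at $0$, with all $\eta_t\le\alpha$. Write $\x_t=(s_t,\y_t,\z_t)$ and $\tau_t=\sum_{j<t}\eta_j$. Let $\mm_t$ be the $(s,\y)$-component of the accumulated noise $\sum_{j<t}r_j\theta_j$. Call an index $t$ \emph{near} if $\tau_t\le\utime$ and $\norm{\z_t}<2\Lambda$.

\subsection{A Near Iterate Has Seen Little Noise}

\begin{lemma}\label{lem:noise}
With probability at least $1-\exp(-D^{1/4})$,
\begin{equation}\label{eq:noise}
\norm{\mm_t-\mm_j}\le\alpha(1+\tau_t-\tau_j)\qquad\text{for every near $t$ and every $j\le t$.}
\end{equation}
\end{lemma}
\begin{proof}
Let $d'=nk+1$ and $d''=d-d'\ge kD/2$. Let $\B=(\B',\B'')$ be a standard Brownian motion in $\R^{d'}\times\R^{d''}$. We first show that, for every $R>0$ and $\mathbf c\in\R^{d''}$,
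\begin{equation}\label{eq:BM}
\Pr\big(\exists\,u\le u':\ \norm{\B'_u}\ge D^{-1/4}R,\ \norm{\B''_{u'}-\mathbf c}\le R\big)\le e^{-\sqrt D/400}.
\end{equation}
By scaling, take $R=1$, and put $u_0=44/d''$. The event requires $u\le u_0$ or $u'\ge u_0$.

For the first case, apply Doob's inequality to the submartingale $\exp(\norm{\B'_u}^2/(4u_0))$, whose mean at $u_0$ is $2^{d'/2}$. It gives
\[
\Pr\Big(\sup_{u\le u_0}\norm{\B'_u}\ge D^{-1/4}\Big)\le2^{d'/2}\exp\Big(-\frac{d''}{176\sqrt D}\Big)\le\exp\Big(nk-\frac{k\sqrt D}{352}\Big).
\]
For the second case, multiply the volume of a ball of radius $2$ by the maximal Gaussian density:
\[
\Pr(\norm{\B''_{u_0}-\mathbf c}\le2)\le(8\pi e/d'')^{d''/2}(2\pi u_0)^{-d''/2}=(e/11)^{d''/2}\le2^{-d''}.
\]
From a distance of at least $2$, Brownian motion ever hits the unit ball around $\mathbf c$ with probability at most $2^{2-d''}$. Adding the three bounds proves \eqref{eq:BM} for large $D$.

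Next, realize the noise as a walk on spheres~\cite{muller}. Take $\B$ independent of the seed. Let $\zeta_0=0$, and let $\zeta_{t+1}$ be the first $u\ge\zeta_t$ with $\norm{\B_u-\B_{\zeta_t}}=r_t$. Let $\theta_t$ be the direction of this increment, or an independent uniform direction if $r_t=0$. By the strong Markov property and rotational invariance, the resulting run has the correct law. Moreover $\sum_{j<t}r_j\theta_j=\B_{\zeta_t}$.

For each integer $0\le i\le\utime$, let $t_i$ be the first index with $\tau_{t_i}\ge i$, if there is one. For each integer $1\le m\le\utime+1$, apply \eqref{eq:BM} to the Brownian motion restarted at the stopping time $\zeta_{t_i}$, with
\[
\mathbf c=-\z_{t_i},\qquad R=(K_0+2)n\Lambda m.
\]
The probability that any of these events occurs is at most $(\utime+1)^2e^{-\sqrt D/400}\le\exp(-D^{1/4})$. Suppose that none occurs.

Let $t$ be near and $j\le t$. Take $i=\lfloor\tau_j\rfloor$ and $m=\lfloor\tau_t\rfloor-i+1$. Then $t_i\le j$ and $\tau_t-\tau_{t_i}\le m\le\tau_t-\tau_j+2$. By part 1 of Lemma~\ref{lem:F}, the gradient terms move $\z$ by at most $K_0n\Lambda m$ between $t_i$ and $t$. Since $\norm{\z_t}<2\Lambda$, we get
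\[
\norm{\z_{t_i}+\B''_{\zeta_t}-\B''_{\zeta_{t_i}}}\le R.
\]
As the event for $(i,m)$ did not occur, both $\mm_j$ and $\mm_t$ lie within $D^{-1/4}R$ of $\mm_{t_i}$. For large $D$ we have $2D^{-1/4}R\le D^{-1/5}(1+\tau_t-\tau_j)$, which gives \eqref{eq:noise}.
\end{proof}

\subsection{Small Noise Stays on the Conveyor}

The next lemma is deterministic, so the adaptivity of the method plays no further role.

\begin{lemma}\label{lem:stay}
If \eqref{eq:noise} holds, then $\norm{\y_t}\le\sqrt\alpha$ for every near $t$.
\end{lemma}
\begin{proof}
Consider only those indices $t$ for which some $t'\ge t$ is near. Let $w_t=\tau_{t'}-\tau_t$ for the first such $t'$. We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\norm{\y_t}\le\sqrt\alpha\,(1+w_t).
\end{equation}
This holds for $t=0$. Assume it for all indices below $t$. Applying \eqref{eq:noise} twice at $t'$ gives
\begin{equation}\label{eq:noise2}
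\norm{\mm_t-\mm_j}\le2\alpha(1+w_t)(1+\tau_t-\tau_j)\qquad(j\le t).
\end{equation}
In the same way $\norm{\mm_j}\le2\alpha(1+\utime)\le\utime$ for $j\le t$. Since $|\partial_sF|\le K_0$, it follows that $s_j\le s_{\max}$.

The gradient $\grad_\y F$ vanishes at $\y=0$. Therefore
\[
\grad_\y F(\x_j)=\G_j\y_j,\qquad\G_j=\int_0^1\hess_{\y\y}F(s_j,\theta\y_j,\z_j)\,d\theta.
\]
For $j<t$ we have $\norm{\G_j}\le3n$. This follows from \eqref{eq:ind} and part 2 of Lemma~\ref{lem:F} if $j$ is near, and from part 3 otherwise. Put $\Phi(j,i)=(\I-\eta_{j-1}\G_{j-1})\cdots(\I-\eta_i\G_i)$.

\emph{Short windows.} We claim that, for $i\le j\le t$ with $\tau_j-\tau_i\le41n$,
\begin{equation}\label{eq:window}
\norm{\Phi(j,i)}\le2\exp\big(4n^2-n(\tau_j-\tau_i)/4\big).
\end{equation}
If $l$ is not near, its factor has norm at most $e^{-n\eta_l}$, by part 3 of Lemma~\ref{lem:F}. We may thus remove the factors after the last near index, and assume that $j-1$ is near.

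Then, for $i\le l<j$, we have $w_l\le41n$, and so $\norm{\y_l}\le42n\sqrt\alpha\le1$. Part 2 of Lemma~\ref{lem:F} gives $\G_l=\bH(s_l)+g(\z_l)\I$ and $|\partial_sF(\x_l)+1|\le K\alpha n^2$. Put $\hat s_l=s_i+\tau_l-\tau_i$. Using \eqref{eq:noise} at $j-1$ for the noise, we obtain $|s_l-\hat s_l|\le K\alpha n^3$. Since $\norm{\bH'}\le K$ and $\eta_l\le\alpha$, Taylor expansion gives
\[
\big\|(\I-\eta_l\G_l)-e^{-\eta_lg(\z_l)}\Psi(\hat s_{l+1},\hat s_l)\big\|\le K\eta_l|s_l-\hat s_l|+K\eta_l^2n^2\le K\alpha n^3\eta_l.
\]
Both matrices have norm at most $e^{3n\eta_l}$. Telescoping the products and using $g\ge0$,
\[
\norm{\Phi(j,i)}\le\norm{\Psi(\hat s_j,\hat s_i)}+K\alpha n^4e^{123n^2}.
\]
For large $n$ the last term is at most $e^{-11n^2}\le e^{-n(\tau_j-\tau_i)/4}$. Lemma~\ref{lem:conveyor} now gives \eqref{eq:window}.

\emph{Long windows.} When $40n\le\tau_j-\tau_i\le41n$, the right side of \eqref{eq:window} is at most $e^{-n(\tau_j-\tau_i)/8}$. Any window splits into windows of this length and one shorter remainder. Hence
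\[
\norm{\Phi(t,i)}\le\exp\big(5n^2-(\tau_t-\tau_i)\big)\qquad(i\le t).
\]

\emph{Summation by parts.} Let $\be_j$ be the $\y$-component of $\mm_t-\mm_j$. The update rule reads
\[
\y_{j+1}+\be_{j+1}=(\I-\eta_j\G_j)(\y_j+\be_j)+\eta_j\G_j\be_j.
\]
Since $\y_0=0$ and $\be_t=0$, we get $\y_t=\Phi(t,0)\be_0+\sum_{j<t}\eta_j\Phi(t,j+1)\G_j\be_j$. By \eqref{eq:noise2},
\[
\norm{\y_t}\le2\alpha e^{5n^2}(1+w_t)\Big[(1+\tau_t)e^{-\tau_t}+3n\sum_{j<t}\eta_j(1+\tau_t-\tau_j)e^{-(\tau_t-\tau_{j+1})}\Big].
\]
Comparison with an integral bounds the bracket by $Kn$. Since $Kn\alpha e^{5n^2}\le\sqrt\alpha$, this proves \eqref{eq:ind}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $N=\sigma\Delta_f/\epsilon^2$ and $\Gamma=(6K_0)^{1/\nu}$, and require $C\ge24K_0\Gamma^2$. Define
\[
f(\x)=\beta b^2F(\x/b),\qquad\beta=\frac{6\sigma}n,\qquad b=\frac{\Gamma\epsilon}{\sigma\Lambda},\qquad\utime=\frac{n\Lambda^2N}{24K_0\Gamma^2}.
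\]
Then $n\Lambda^2\le\utime\le\exp(2D^{1/4})$. By part 1 of Lemma~\ref{lem:F}, the smoothness constant of $f$ is at most $6K_0\sigma\le\ell$. The H\"older constant of its Hessian is at most $K_0\beta b^{-\nu}=\sigma^{1+\nu}/\epsilon^\nu=\rho$. Its gap satisfies
\[
f(0)-f^\star\le\beta b^2\big((K_0+1)\utime+K_0n\Lambda^2\big)\le4K_0\beta b^2\utime=\Delta_f.
\]

After division by $b$, an isotropically perturbed gradient method on $f$ becomes one on $F$, with step sizes $\beta\eta_t\le2\beta/\ell\le\sigma/\ell\le\alpha$. By Lemmas~\ref{lem:noise} and~\ref{lem:stay}, with probability at least $1-\exp(-D^{1/4})$, every iterate with $\tau_t\le\utime$ satisfies the hypothesis of part 4 of Lemma~\ref{lem:F}. At every such iterate,
\[
\norm{\grad f}\ge\beta b\,n\Lambda/2=3\Gamma\epsilon>\epsilon\qquad\text{or}\qquad\lambda_k(\hess f)\le-\beta n/5<-\sigma.
\]
The condition $\tau_t\le\utime$ holds as long as the number of gradient steps is at most
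\[
\frac{\ell\utime}{2\beta}=\frac{n^{2+2/\nu}}{288K_0\Gamma^2}\cdot\frac{\ell\Delta_f}{\epsilon^2}.
\]
Since $n^2\ge L/3000$, the theorem follows.\qed

\section{Geometric Structure of the Hard Function}\label{app:geometry}

\subsection{Proof of Lemma~\ref{lem:conveyor}}

\emph{One exchange.} We use Ballantine's theorem~\cite{ballantine}: every real square matrix with positive determinant is a product of five real symmetric positive definite matrices.

Let $\bS_0=\operatorname{diag}(-\frac12,\frac12)$, and let $\mathbf Q$ be the rotation of $\R^2$ by a right angle. We construct a smooth family of symmetric matrices $\bS(s)$ on $[0,1]$, equal to $\bS_0$ near both endpoints, such that the flow of $\y'=-\bS(s)\y$ across $[0,1]$ is $\mathbf Q$.

On $[0,\frac13]$ and $[\frac23,1]$, let $\bS$ be a smooth scalar multiple of $\bS_0$, with the scalar equal to $1$ near $0$ and $1$, and equal to $0$ near $\frac13$ and $\frac23$. The flows across these two intervals are positive diagonal matrices $\mathbf E_0$ and $\mathbf E_1$. By Ballantine's theorem,
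\[
\mathbf E_1^{-1}\mathbf Q\mathbf E_0^{-1}=e^{-\bS_5}\cdots e^{-\bS_1}
\]
for some symmetric $\bS_1,\dots,\bS_5$. On the middle third, put $\bS(s)=\sum_{i=1}^5\phi_i(s)\bS_i$. Here $\phi_1,\dots,\phi_5$ are smooth bumps of integral one, with disjoint supports placed in this order inside $(\frac13,\frac23)$. The total flow is $\mathbf Q$, and the construction involves no problem parameter.

\emph{The conveyor.} It is enough to treat $k=1$ and then tensor with $\I_k$. For an integer $j$ and $s\in[j,j+1]$, pair the levels $(i,i+1)$ with $1\le i<n$ and $i\equiv j\pmod2$. Let $\bP(s)$ be block diagonal, equal to $\bS(s-j)-\bS_0$ on each pair and to zero on unpaired levels. It vanishes near the integers, so it is smooth. Its norm and the norms of its first three derivatives are at most $K$.

On a pair we have $\bH(s)=\frac12(h_i+h_{i+1})\I+\bS(s-j)$. The flow across $[j,j+1]$ therefore sends level $i$ to its partner $i'$, multiplied by $\pm e^{-(h_i+h_{i'})/2}$. This also holds for an unpaired level, with $i'=i$.

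Follow one coordinate through successive unit intervals. It rises one level at a time, waits for one interval at level $n$, descends one level at a time, and waits for one interval at level $1$. After $2n$ intervals it is back where it began, having started exactly two intervals at each level. So the flow across any $2n$ consecutive unit intervals with integer endpoints is diagonal, with norm
\[
\exp\Big(-2\sum_{i=1}^nh_i\Big)\le e^{-n^2/2}.
\]

A general interval $[s,s']$ consists of such periods and of end pieces of total length at most $3n$. For large $n$ we have $\norm{\bH(s)}\le3n/4+K\le n$. Hence
\[
\norm{\Psi(s',s)}\le\exp\Big(3n^2-\frac n4(s'-s-3n)\Big)\le\exp\Big(4n^2-\frac n4(s'-s)\Big).
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:F}}

\emph{Part 1.} The first three derivatives of $\psi(\norm\cdot)$ and of $\sqrt{1+\norm\cdot^2}$ have operator norms bounded independently of the dimension. Also $\psi(\norm\y)=0$ for $\norm\y\ge2$. So the first and third terms of \eqref{eq:F} have their first three derivatives bounded by $K$. The same bound holds for $\grad_\z U$ and for the second and third derivatives of $U$. This gives the bounds on $\hess F$, $\partial_sF$ and $\grad_\z F$.

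The second term of \eqref{eq:F} has a constant Hessian. At two points a distance $R$ apart, the Hessians of $F$ therefore differ by at most
\[
K\min\{1,R\}+Kn\min\{1,R/\Lambda\}\le KR^\nu+Kn(R/\Lambda)^\nu=2KR^\nu.
\]
Finally, $F(0)=n\Lambda^2$, $U(\y,\z)\ge\norm\y^2-3$ and $\bH_0\succeq-\frac n4\I$. Thus $F\ge-s_{\max}-K-3n\Lambda^2$, which bounds the gap.

\emph{Part 2.} For $\norm\y\le1$, both cutoffs in $\y$ equal one. So $\hess_{\y\y}F=\bH(s)+g(\z)\I$, where $g(\z)=2n(1-\psi(\norm\z/\Lambda))$. If also $s\le s_{\max}$, then $\partial_sF=-1+\frac12\ip\y{\bP'(s)\y}$.

\emph{Part 3.} For $\norm\z\ge2\Lambda$, the matrix $\hess_{\y\y}F$ is within $K$ of $\bH_0+2n\I$, whose spectrum lies in $[7n/4,11n/4]$.

\emph{Part 4.} If $\norm\z\ge\Lambda$, the square-root term of $U$ contributes to $\grad_\z F$ a vector of norm at least $n\Lambda/\sqrt2$. The rest of $\grad_\z F$ vanishes when $\norm\z\ge2\Lambda$, and has norm at most $Kn/\Lambda$ when $\norm\y\le1$. Since $\Lambda\ge n$ is large, in both cases $\norm{\grad F}\ge n\Lambda/2$.

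The remaining case is $\norm\z<\Lambda$ and $\norm\y\le1$, where $\hess_{\y\y}F=\bH(s)$. On unit vectors of level $1$, which is a subspace of dimension $k$, the Hessian form is at most $1-n/4+K\le-n/5$. The Courant--Fischer theorem gives $\lambda_k(\hess F)\le-n/5$.\qed

\end{document}
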